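\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\DeclareMathOperator{\dom}{dom}
\newcommand{\vecone}{\bm{1}}
\newcommand{\veczero}{\bm{0}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Short Proofs for\\ Directed Discrete Midpoint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed discrete midpoint convex (DDM-convex) functions generalize
L$^\natural$-convex functions on the integer lattice.
Tamura and Tsurumi proved that they obey a proximity theorem with the bound
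$n(\alpha-1)$, by combining a parallelogram inequality with the box-barrier
property of integrally convex functions.
We give a short proof that needs neither tool.
It rests on one lemma, in which the defining inequality is applied once.
Independently, we prove the parallelogram inequality for sets and functions
by a single induction, and deduce the characterizations of DDM-convexity and
its stability under scaling.
All proofs start from the definition and allow unbounded effective domains
and the value $+\infty$.
\end{abstract}

\section{Introduction}\label{intro}

The midpoint of two integer vectors need not be integral, so a discrete
analogue of midpoint convexity depends on a rule for rounding it.
Rounding all components up and all components down leads to the inequality
\begin{equation}\label{DMC}
 f(x)+f(y)\geq
 f\left(\left\lceil\frac{x+y}{2}\right\rceil\right)+
 f\left(\left\lfloor\frac{x+y}{2}\right\rfloor\right)
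\end{equation}
for a function $f:\ZZ^n\to\RR\cup\{+\infty\}$.
The functions satisfying (\ref{DMC}) for all $x,y\in\ZZ^n$ are the
{\em L$^\natural$-convex functions} \cite{FT90,FM00,DCA}.
Scaling algorithms for them are based on the {\em proximity theorem} of
Iwata and Shigeno~\cite{IS02}: a point that is locally optimal for steps of
length $\alpha$ lies within $\ell_\infty$-distance $n(\alpha-1)$ of a global
minimizer.
Moriguchi, Murota, Tamura and Tardella~\cite{MMTT20} extended this bound to
globally and locally discrete midpoint convex functions, and introduced the
{\em parallelogram inequality} for that purpose.

Another rule is to round the midpoint once toward $x$ and once toward $y$.
This gives {\em directed discrete midpoint convexity (DDM-convexity)}, which
was developed by Tamura and Tsurumi~\cite{TT} following a proposal of
Tardella.
They showed that the class contains all L$^\natural$-convex and all
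2-separable convex functions, and that the bound $n(\alpha-1)$ remains valid
for it \cite[Theorem~7.3]{TT}.
More recently, Kimura, Makino, Yamada and Yoshizumi~\cite{KMYY26} used
directed midpoints to characterize the integer solution sets of unit
two-variable-per-inequality systems.

The only proof of the proximity theorem for DDM-convex functions that we know
is the one in \cite{TT}, which follows the plan of \cite{MMTT20}.
It has four stages.
First, a decomposition of $y-x$ defined by recursive halving is identified
with the decomposition into level sets.
Second, this is used to prove a parallelogram property of DDM-convex sets.
Third, local inequalities are summed over a two-dimensional grid to give the
parallelogram inequality for functions.
Fourth, this inequality and a pigeonhole argument bound $f$ on the boundary
of a box, and the box-barrier property of integrally convex functions
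\cite{MMTT19} extends the bound to the exterior.

This paper gives a direct proof of the proximity theorem, as well as short
proofs of the structural theorems that accompany it in \cite{TT}.
The starting point is that, after permuting the variables and changing their
signs, one can work in the fixed cone $w_1\geq\cdots\geq w_n\geq0$, and that
halving with either rounding does not leave this cone.
This simplifies the theory as follows.
\begin{itemize}
\item
Call a point of the cone reducible if some lower point, in the order defined
by the cone, has no larger function value.
One application of the midpoint inequality shows that reducibility passes
upward (Lemma~\ref{lem:up}), and the proximity theorem follows
(Theorem~\ref{thm:proximity}).
The first three stages above, integral convexity and the box-barrier property
are not needed.
\item
The parallelogram inequality, under the same local hypothesis as in
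\cite{TT}, follows from one induction (Theorem~\ref{thm:para}).
There is no recursive decomposition or grid, and the version for sets is a
special case instead of a prerequisite.
\item
Stability under scaling follows by one substitution
(Theorem~\ref{thm:scaling}).
\end{itemize}

Several ingredients come from earlier work.
Expanding a vector along a chain of sets and comparing each coefficient with
$\alpha$ is the classical source of the bound $n(\alpha-1)$; see \cite{IS02}
and \cite[Theorem~7.18]{DCA}.
In Lemma~\ref{lem:up} we place one midpoint in a region where a minimizer is
known and draw a conclusion about the other.
The same device is applied to $\ell_\infty$-balls in the analysis of steepest
descent in \cite[Proposition~8.1]{TT}; our observation is that on the order
intervals of the cone it yields proximity.
The induction in Section~\ref{para-ineq} merges two ideas of
\cite{MMTT20,TT}, namely finding points of the effective domain by halving
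and adding the inequalities of adjacent parallelograms.
Finally, the cone is a Weyl chamber of type B.
We need no theory of root systems, and refer to Iwamasa~\cite{Iwa26} for
their role in discrete convex analysis.

Section~\ref{prelim} contains the definitions and the property of the cone
that we use.
The proximity theorem is proved in Section~\ref{proximity}.
Sections~\ref{para-ineq}, \ref{chars} and \ref{scaling}, which do not depend
on Section~\ref{proximity}, treat the parallelogram inequality, the
characterizations and scaling.
No result from the literature is used in the proofs.

\section{Directed discrete midpoint convexity}\label{prelim}

For $x,y\in\ZZ^n$, let $\mu(x,y)\in\ZZ^n$ be the vector with components
\[
\mu(x,y)_i=
\begin{cases}
 \lceil (x_i+y_i)/2\rceil & (x_i\geq y_i),\\
 \lfloor (x_i+y_i)/2\rfloor & (x_i<y_i).
\end{cases}
\]
We call $\mu(x,y)$ and $\mu(y,x)$ the {\em directed midpoints} of $x$ and $y$.
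A function $f:\ZZ^n\to\RR\cup\{+\infty\}$ is {\em DDM-convex} if
\begin{equation}\label{DDMC}
 f(x)+f(y)\geq f(\mu(x,y))+f(\mu(y,x))
\end{equation}
for all $x,y\in\ZZ^n$.
A subset of $\ZZ^n$ is {\em DDM-convex} if it contains the directed midpoints
of any two of its points.
We write $\dom f=\{x\in\ZZ^n\mid f(x)<+\infty\}$.

The vector $\mu(x,y)-x$ is $(y-x)/2$ rounded toward zero in each component.
Hence $\mu$ commutes with translations and with {\em signed permutations},
that is, permutations of the coordinates combined with sign changes.
These changes of variables therefore preserve DDM-convexity, and they also
preserve $\ell_\infty$-distances.
Every integer vector is sent by some signed permutation into the cone
\[
 C=\{w\in\ZZ^n\mid w_1\geq w_2\geq\cdots\geq w_n\geq0\}.
\]

Let $\vecone_A$ denote the characteristic vector of
$A\subseteq\{1,\ldots,n\}$.
For $w\in\ZZ^n$ and $k=1,\ldots,n$, put
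\[
 e^k=\vecone_{\{1,\ldots,k\}},\qquad \Delta_k w=w_k-w_{k+1},
\]
where $w_{n+1}=0$.
The vectors $e^1,\ldots,e^n$ form a basis of $\ZZ^n$, and the coordinates of
$w$ in this basis are $\Delta_1w,\ldots,\Delta_nw$.
Thus $C$ consists of the nonnegative integer combinations of
$e^1,\ldots,e^n$, and
\begin{equation}\label{norm}
 \|w\|_\infty=w_1=\Delta_1w+\cdots+\Delta_nw\qquad(w\in C).
\end{equation}
We write $x\preceq y$ if $y-x\in C$, or equivalently, if
$\Delta_kx\leq\Delta_ky$ for all $k$.
We write $x\prec y$ if moreover $x\neq y$, in which case $x_1<y_1$ by
(\ref{norm}).

\begin{proposition}\label{prop:half}
Let $x\preceq y$, and put $w=y-x$, $p=\mu(x,y)$ and $q=\mu(y,x)$. Then
\[
 p-x=y-q=\lfloor w/2\rfloor\in C,\qquad q-x=y-p=\lceil w/2\rceil\in C.
\]
In particular $p+q=x+y$, and if $\|w\|_\infty\geq2$, then $x\prec p\prec y$
and $x\prec q\prec y$.
\end{proposition}
\begin{proof}
The equalities follow from the definition of $\mu$, since $w\geq\veczero$.
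The vectors $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$ lie in $C$ because
rounding is monotone, and both are nonzero if $w_1\geq2$.
\end{proof}

\section{Proximity theorem}\label{proximity}

In this section we prove the following theorem.
The existence of a minimizer is part of its conclusion.

\begin{theorem}[{\cite[Theorem~7.3]{TT}}]\label{thm:proximity}
Suppose that $f:\ZZ^n\to\RR\cup\{+\infty\}$ is DDM-convex, $\alpha$ is a
positive integer, and $x^\alpha\in\dom f$ satisfies
\begin{equation}\label{localopt}
 f(x^\alpha)\leq f(x^\alpha+\alpha d)\qquad(\forall d\in\{-1,0,+1\}^n).
\end{equation}
Then $f$ has a minimizer $x^*$ with $\|x^*-x^\alpha\|_\infty\leq n(\alpha-1)$.
\end{theorem}

By translation we take $x^\alpha=\veczero$, so that $f(\veczero)<+\infty$.
We say that $u\in C$ is {\em reducible} if $f(z)\leq f(u)$ for some $z$ with
$\veczero\preceq z\prec u$.

\begin{lemma}\label{lem:up}
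If $u\in C$ is reducible, then so is $v=u+e^k$ for every $k$.
\end{lemma}
\begin{proof}
Let $z$ minimize $f$ over the finite set
$I=\{x\in\ZZ^n\mid\veczero\preceq x\preceq u\}$.
Then $f(z)\leq f(\veczero)<+\infty$, and since $u$ is reducible, we can
choose $z\neq u$.
Now $z\prec u\prec v$ gives $\|v-z\|_\infty\geq2$.
By Proposition~\ref{prop:half}, both directed midpoints of $z$ and $v$ lie
strictly between $z$ and $v$ in the order $\preceq$.
Name them $p$ and $q$ so that $\Delta_kp\leq\Delta_kq$.
From $p+q=z+v$ we obtain
\[
 2\Delta_kp\leq\Delta_kz+\Delta_kv\leq2\Delta_ku+1,
\]
so $\Delta_kp\leq\Delta_ku$ by integrality.
For $j\neq k$ we have $\Delta_jp\leq\Delta_jv=\Delta_ju$.
Hence $p\in I$, and (\ref{DDMC}) gives
\[
 f(z)+f(v)\geq f(p)+f(q)\geq f(z)+f(q).
\]
Thus $f(q)\leq f(v)$, where $\veczero\preceq q\prec v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proximity}]
Let $S=\{x\in\ZZ^n\mid\|x\|_\infty\leq n(\alpha-1)\}$.
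It suffices to find, for each $y\in\ZZ^n\setminus S$, a point $z\in\ZZ^n$ with
\begin{equation}\label{descent}
 f(z)\leq f(y),\qquad\|z\|_\infty<\|y\|_\infty.
\end{equation}
Indeed, repeating this step leads from any point into $S$ without increasing
$f$, so a minimizer of $f$ over the finite set $S$ is a global minimizer.

Signed permutations preserve (\ref{localopt}) and (\ref{descent}), so we may
assume $y\in C$.
By (\ref{norm}), the $n$ integers $\Delta_ky$ sum to more than $n(\alpha-1)$,
so $\Delta_ky\geq\alpha$ for some $k$.
Then $y$ is obtained from $\alpha e^k$ by adding finitely many vectors of the
form $e^j$.
The point $\alpha e^k$ is reducible, because $f(\veczero)\leq f(\alpha e^k)$
by (\ref{localopt}).
By Lemma~\ref{lem:up}, $y$ is reducible too.
Thus $f(z)\leq f(y)$ for some $z$ with $\veczero\preceq z\prec y$, and
$\|z\|_\infty=z_1<y_1=\|y\|_\infty$.
\end{proof}

The case $\alpha=1$ is the minimality criterion \cite[Corollary~3.3]{TT},
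which is thus also obtained without integral convexity.

\begin{remark}
The proof only compares function values.
It applies to every $f$ such that
\[
 f(p)\geq f(x)\ \Rightarrow\ f(q)\leq f(y)
\]
whenever $x\in\dom f$, $y\in\ZZ^n$, and $p,q$ are the directed midpoints of
$x$ and $y$ in either order.
This condition does not imply the parallelogram inequality of the next
section, as $f(t)=\sqrt{|t|}$ on $\ZZ$ shows.
Proximity theorems under ordinal versions of L- and M-convexity are due to
Murota and Shioura~\cite{MS03}.
\finbox
\end{remark}

\section{Parallelogram inequality}\label{para-ineq}

For $x,y\in\ZZ^n$, let $m=\|y-x\|_\infty$, and for $k=1,\ldots,m$ put
\begin{equation}\label{layers}
\begin{gathered}
 A_k=\{i\mid y_i-x_i\geq k\},\qquad B_k=\{i\mid y_i-x_i\leq-k\},\\
 d^k=\vecone_{A_k}-\vecone_{B_k}.
\end{gathered}
\end{equation}
Then $y-x=d^1+\cdots+d^m$.
As in \cite{TT}, DDMC($2$) denotes the class of functions that satisfy
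(\ref{DDMC}) whenever $\|x-y\|_\infty=2$.
The next theorem applies in particular to every DDM-convex function.

\begin{theorem}[{\cite[Theorems~4.5 and 4.6]{TT}}]\label{thm:para}
Suppose that $f:\ZZ^n\to\RR\cup\{+\infty\}$ belongs to {\rm DDMC($2$)} and
that $\dom f$ is DDM-convex.
For all $x,y\in\ZZ^n$ and $J\subseteq\{1,\ldots,m\}$, the vector
$d=\sum_{k\in J}d^k$ satisfies
\begin{equation}\label{para}
 f(x)+f(y)\geq f(x+d)+f(y-d).
\end{equation}
\end{theorem}

A signed permutation preserves the hypotheses and acts on each $d^k$ as it
does on $y-x$, so we may assume $y-x\in C$.
Then each $d^k$ is one of $e^1,\ldots,e^n$, and hence $u=d$ and $v=y-x-d$
belong to $C$.
The theorem therefore follows from the next proposition.

\begin{proposition}\label{prop:cone}
For $f$ as in Theorem~\ref{thm:para}, we have
\begin{equation}\label{cone}
 f(x)+f(x+u+v)\geq f(x+u)+f(x+v)\qquad(x\in\ZZ^n;\ u,v\in C).
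\end{equation}
\end{proposition}
\begin{proof}
Put $w=u+v$.
We use induction on $w_1$, which we call the size of the triple $(x,u,v)$.
The inequality is trivial unless $x,x+w\in\dom f$ and $u,v\neq\veczero$.
We assume this, and by symmetry we take $u_1\geq v_1\geq1$.

If $u_1=1$, then $u$ and $v$ are characteristic vectors of nested sets.
Hence $\|w\|_\infty=2$ and $\{u,v\}=\{\lfloor w/2\rfloor,\lceil w/2\rceil\}$,
so (\ref{cone}) holds by Proposition~\ref{prop:half} and $f\in{}$DDMC($2$).

Suppose that $u_1\geq2$.
Choose $k$ with $\Delta_ku\geq1$ and put $e=e^k$, so that $u-e\in C$.
The vectors $\lfloor w/2\rfloor,\lceil w/2\rceil\in C$ sum to $w$, and
$\Delta_kw\geq1$, so one of them, say $h$, satisfies $h-e\in C$.
The triples $(x,e,h-e)$, $(x+e,u-e,v)$ and $(x,e,v)$ have sizes
$h_1\leq\lceil w_1/2\rceil$, $w_1-1$ and $1+v_1$, all smaller than $w_1$.
By the induction hypothesis,
\begin{align}
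 f(x)+f(x+h)&\geq f(x+e)+f(x+h-e),\label{ind1}\\
 f(x+e)+f(x+w)&\geq f(x+u)+f(x+e+v),\label{ind2}\\
 f(x)+f(x+e+v)&\geq f(x+e)+f(x+v).\label{ind3}
\end{align}
As a directed midpoint of $x$ and $x+w$, the point $x+h$ lies in $\dom f$.
So $f(x+e)$ is finite by (\ref{ind1}), and then $f(x+e+v)$ is finite by
(\ref{ind2}).
Adding (\ref{ind2}) and (\ref{ind3}) and canceling these two values gives
(\ref{cone}).
\end{proof}

Taking $f$ to be $0$ on a set and $+\infty$ elsewhere in
Theorem~\ref{thm:para}, we obtain the version for sets.

\begin{corollary}[{\cite[Theorem~4.1]{TT}}]
A DDM-convex set containing $x$ and $y$ also contains $x+d$ and $y-d$ for
every $d=\sum_{k\in J}d^k$ with $J\subseteq\{1,\ldots,m\}$.
\end{corollary}

\section{Characterizations}\label{chars}

Theorem~\ref{thm:para} is the substantial part of the following equivalence.
The other implications are argued as in \cite{TT} and are included for
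completeness.
For each pair $x,y$ we keep the notation $m$ and $d^k$ of (\ref{layers}).

\begin{theorem}[{\cite[Theorem~5.1]{TT}}]\label{thm:char}
The following conditions on $f:\ZZ^n\to\RR\cup\{+\infty\}$ are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm (\arabic{enumi})}
\item $f$ is DDM-convex.
\item $f$ belongs to {\rm DDMC($2$)} and $\dom f$ is DDM-convex.
\item $(\ref{para})$ holds for all distinct $x,y\in\dom f$ and all
 $J\subseteq\{1,\ldots,m\}$.
\item $(\ref{para})$ holds for all distinct $x,y\in\dom f$ and $J=\{m\}$.
\item $(\ref{para})$ holds for all distinct $x,y\in\dom f$ and all
 $J=\{1,\ldots,l\}$ with $1\leq l\leq m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications (1)$\Rightarrow$(2) and (3)$\Rightarrow$(5) are immediate,
and (2)$\Rightarrow$(3) is Theorem~\ref{thm:para}.

(5)$\Rightarrow$(4):
For $m=1$ the two conditions coincide.
For $m\geq2$ take $l=m-1$, and note that (\ref{para}) is unchanged when $J$
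is replaced by its complement.

(4)$\Rightarrow$(1):
We prove (\ref{DDMC}) for $x,y\in\dom f$ by induction on $m$.
If $m\leq1$, the directed midpoints are $x$ and $y$ themselves.
If $m\geq2$, put $x'=x+d^m$ and $y'=y-d^m$.
By (4) we have $f(x)+f(y)\geq f(x')+f(y')$, so $x',y'\in\dom f$.
In passing from $(x,y)$ to $(x',y')$, the components $x_i,y_i$ at distance
$m$ each move one step toward the other without crossing, and the remaining
components stay fixed.
Hence $\|y'-x'\|_\infty<m$, and the two pairs have the same directed
midpoints.
The induction hypothesis for $x',y'$ now gives (\ref{DDMC}) for $x,y$.
\end{proof}

\section{Scaling operations}\label{scaling}

Since $C$ is closed under multiplication by positive integers,
Proposition~\ref{prop:cone} also gives stability under scaling.

\begin{theorem}[{\cite[Theorem~6.1]{TT}}]\label{thm:scaling}
If $f:\ZZ^n\to\RR\cup\{+\infty\}$ is DDM-convex, then so is
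$f^\alpha(x)=f(\alpha x)$ for every positive integer $\alpha$.
\end{theorem}
\begin{proof}
Let $x,y\in\ZZ^n$.
Signed permutations commute with multiplication by $\alpha$, so we may assume
$w=y-x\in C$.
Apply (\ref{cone}) at the point $\alpha x$ with $u=\alpha\lfloor w/2\rfloor$
and $v=\alpha\lceil w/2\rceil$.
By Proposition~\ref{prop:half}, the result is
\[
 f(\alpha x)+f(\alpha y)\geq f(\alpha\mu(x,y))+f(\alpha\mu(y,x)),
\]
which is (\ref{DDMC}) for $f^\alpha$.
\end{proof}

\end{document}
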